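\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\DL}{\mathcal{D}}
\newcommand{\PL}{\mathcal{P}}
\newcommand{\Ct}{\mathcal{C}^2}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\App}{\mathit{App}}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\Fd}{F^{\downarrow}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Verifying Transformations of Bounded-Degree Graphs: A Greatest
  Decidable Logic between a Counting Description Logic and First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Greatest Decidable Assertion Logic on Bounded-Degree Graphs}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Hoare calculi for graph rewriting can be automated when their assertions
come from a decidable logic. We determine which first-order properties such
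a logic can express on finite graphs of bounded degree. The logics
considered contain the description logic $\mathcal{ALCQUIOS}elf$ with safe
Boolean roles, and are closed under Boolean connectives, renaming and
relativisation. First, we extend two-variable logic with counting by
leafless patterns of bounded degree. The resulting logic $\PL$ is decidable
on all finite graphs. It is closed under the substitutions of the elementary
actions, including cloning and merging, and on graphs of bounded degree it
expresses the applicability of rules of every shape. Second, we prove that
$\PL$ is the greatest logic of this kind: for every $d$, each first-order
sentence of any of the decidable logics considered is equivalent to a
sentence of $\PL$ on graphs of degree at most $d$. Finitely many named nodes
may be exempted from the degree bound. Without a degree bound there is no
greatest logic, but every local first-order node property that one of these
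decidable logics can define is already a description logic concept. Finally,
we give a system of two rules whose safety has a first-order inductive
invariant, but none in any of these decidable logics, first-order or not.
\end{abstract}

\section{Introduction}\label{sec:intro}

Molecules, networks and linked data structures are commonly modelled as
graphs, and their evolution as graph rewriting. A deductive proof that a
rewriting program is correct ends with a formula whose validity has to be
checked. The logic of this formula determines both what can be specified and
whether the check can be automated.

Brenas, Echahed and Strecker~\cite{BES18} make this logic a parameter. Their
rules have logically decorated left-hand sides and may add, delete, merge and
clone nodes. A logic can instantiate their Hoare calculus if it is closed
under the substitutions of these actions and expresses the applicability
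$\App(\rho)$ of the rules. First-order logic does both but is undecidable.
Two-variable logic with counting, $\Ct$, and several description logics are
decidable and closed under substitutions, but for the latter $\App(\rho)$ is
obtained only for tree-shaped left-hand sides. These logics are examined one
at a time, which leaves open the underlying question: \emph{what is the most
expressive decidable logic that the calculus can use?}

In this paper, we answer that question for first-order assertions on finite
graphs of bounded degree. We call \emph{assertion logic} any logic that
contains the largest description logic of~\cite{BES18}, extended by safe
Boolean combinations of roles, and that is closed under Boolean connectives,
renaming and relativisation. We define an explicit assertion logic $\PL$
which is decidable, is closed under substitutions, and expresses
$\App(\rho)$ for left-hand sides of every shape when the degree is bounded.
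The main result, Theorem~\ref{th:greatest}, states that on graphs of bounded
degree \emph{every first-order sentence of every decidable assertion logic is
equivalent to a sentence of $\PL$}. On such graphs, all decidable first-order
assertion logics can therefore be used together, and any first-order
property outside $\PL$ causes undecidability on its own. Finitely many named
nodes may have arbitrary degree. We also prove that the degree bound cannot
be removed.

Hoare calculi with nested conditions or first-order
assertions~\cite{HP09,PP12,WP20} handle rules of any shape, with undecidable
proof obligations. Decidable verification has been obtained with description
logics and other fragments~\cite{ACOS17,BES16,BES18}. The logic $\Ct$ is
decidable~\cite{GOR97,PH05}, and many particular extensions of it have been
shown decidable, for instance in~\cite{CW16,BLPT26}, or
undecidable~\cite{GOR99}. Our result concerns all first-order extensions at
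once.

Non-applicability of a rule is the negation of a conjunctive query. Such
negations can be added to the guarded fragment of $\Ct$ without
nominals~\cite{PH09} and, over possibly infinite models, to
$\mathcal{ALCHOIQ}b$~\cite{RG10}. They cause undecidability when added to
unguarded two-variable logic~\cite{PH09,BBR20}, or when they contain
inequalities~\cite{CGL08}. The patterns of $\PL$ use inequalities and negated
edges and are added to all of $\Ct$; in exchange they have no leaves and have
bounded degree. Our decision procedure removes short cycles from a model, as
does that of Pratt-Hartmann~\cite{PH09}. It uses colourings and silent pairs
in the manner of~\cite{PH05}, and edge switching in the manner of Erd\H{o}s
and Sachs~\cite{ES63}.

Maximality theorems for logics go back to Lindstr\"om~\cite{Lin69}. Van
Benthem, ten Cate and V\"a\"an\"anen~\cite{BCV09}, whose closure conditions we
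adopt, characterise fragments of first-order logic by compactness and a
prescribed invariance. Ten Cate and Comer~\cite{CC24} identify least
extensions with interpolation. We assume no such invariance and derive one
from decidability. Vardi~\cite{Var97} explained the decidability of modal
logics by the tree model property, and our Theorem~\ref{th:unfold} is a
finite and local converse. Coverings without short cycles are used here as in
Otto's characterisation theorems~\cite{Otto04}. To our knowledge, no greatest
decidable extension of a counting description logic was known before, even on
graphs of bounded degree.

Section~\ref{sec:prel} defines assertion logics. Section~\ref{sec:pattern}
introduces $\PL$ and proves it decidable. Section~\ref{sec:logics} proves the
main theorem and discusses unbounded degree. Section~\ref{sec:verif} draws the
consequences for the Hoare calculus, and Section~\ref{sec:concl} concludes.

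\section{Preliminaries}\label{sec:prel}

An \emph{alphabet} $\sigma$ is a finite set of concept names (unary) and role
names (binary). A \emph{graph} is a finite $\sigma$-structure, possibly
empty. Two distinct nodes are \emph{neighbours}, and form an \emph{edge}, if
some role relates them in some direction. The \emph{label} of an edge $(u,v)$
is the set of roles $R$ and inverse roles $R^-$ that hold from $u$ to $v$.
The label of a node lists its concept names and the roles that loop on it.
Degrees, distances, paths and cycles refer to the simple undirected graph of
neighbours; paths and cycles do not repeat nodes. We write $X[S]$ for the
subgraph induced by $S$.

The \emph{core} of a graph is its largest induced subgraph in which all
degrees are at least two. In a connected graph, the core consists of the
cycles and the paths joining them. It is empty if the graph is a tree.
Otherwise it is connected, and the other nodes form trees hanging from it.

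A \emph{nominal} is a concept name required to hold at exactly one node,
which it \emph{names}.

\begin{definition}[Bounded graph]
Let $O\subseteq\sigma$ be a set of concept names and $d\in\NN$. A graph is
\emph{$(O,d)$-bounded} if each member of $O$ names a node and the remaining
nodes induce a subgraph of degree at most $d$.
\end{definition}

\begin{definition}[The description logic $\DL$]
Concepts are given by
\[
C := \top \mid A \mid \exists R.\Self \mid \neg C \mid C\vee C
 \mid (\geq n\; S\; C) \mid (\geq n\; U\; C).
\]
Here $U$ is the universal role, and $S$ is a conjunction of literals $R$,
$R^-$, $\neg R$, $\neg R^-$ of which at least one is positive. A node
satisfies $(\geq n\;S\;C)$ if at least $n$ of its $S$-successors satisfy $C$.
The sentences of $\DL$ are the Boolean combinations of statements
$(\geq n\;U\;C)$.
\end{definition}

The logic $\DL$ contains the description logics of~\cite{BES18} and is
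contained in $\Ct$. It can declare nominals, compare roles, count the
neighbours with a given edge label in a concept, and define the
$(O,d)$-bounded graphs.

\begin{definition}[Assertion logic]
An \emph{assertion logic} $\LL$ is a set of sentences, each defining an
isomorphism-invariant property of graphs that depends on finitely many
symbols. It is required to contain $\DL$ and to be closed under Boolean
connectives, injective renaming of symbols, and relativisation to a concept
name, all effectively. It is \emph{decidable} if one can decide whether a
given sentence holds in some graph.
\end{definition}

An assertion logic need not be a fragment of first-order logic.
Relativisation is already used in~\cite{BES18}, where quantifiers are
restricted to a concept $\mathit{Active}$ that marks the existing nodes.

\begin{definition}[Projective class]
A class of $\sigma$-graphs is \emph{projective} in $\LL$ if, for some
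$\Theta\in\LL$ and concept name $A$, it consists of the $\sigma$-reducts of
the graphs $M[A]$ with $M\models\Theta$.
\end{definition}

Thus auxiliary symbols and auxiliary nodes are allowed. By renaming and
relativisation, a single sentence can speak about several graphs on
overlapping node sets, each with a private copy of its alphabet. It can
require each of them to lie in a given projective class, and relate them by
sentences of $\DL$. In particular, projective classes are closed under finite
unions and intersections.

We use three classical results. Write $N_r(x)$ for the subgraph induced by the
nodes at distance at most $r$ from $x$, with root $x$.
\begin{description}
\item[(F1)] Satisfiability of $\Ct$ over finite structures is
decidable~\cite{GOR97,PH05}.
\item[(F2)] It is undecidable whether a finite set of Wang tiles tiles some
torus $\ZZ_n^2$~\cite{GK72}.
\item[(F3)] (Hanf locality~\cite{FSV95}.) For every first-order sentence
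$\varphi$ and every $d$ there are $r,t\geq1$ with the following property. Two
graphs of degree at most $d$ agree on $\varphi$ if each isomorphism type of
$N_r(x)$ occurs equally often in both, or at least $t$ times in both.
\end{description}

\section{A Logic of Decorated Patterns}\label{sec:pattern}

We extend $\Ct$ by literals stating that a decorated left-hand side occurs.
The left-hand side may have no leaves, and it is matched as an induced
subgraph.

\begin{definition}[Pattern, the logic $\PL$]
A \emph{pattern} $\pi$ consists of a simple graph on $\{1,\dots,k\}$,
$k\geq3$, with all degrees at least two, called its \emph{shape}; a number
$d$; and $\Ct$ formulas $\lambda(x,y)$, $\gamma_p(x)$ for each node $p$, and
$\gamma_{pq}(x,y)$ for each edge $pq$ with $p<q$. In a graph, write $u\sim v$
if $u\neq v$ and $\lambda(u,v)\vee\lambda(v,u)$. An \emph{occurrence} of
$\pi$ is a tuple of distinct nodes $u_1,\dots,u_k$ such that
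\begin{enumerate}
\item each $u_p$ satisfies $\gamma_p$ and has at most $d$ neighbours for $\sim$;
\item $u_p\sim u_q$ if and only if $pq$ is an edge of the shape;
\item $\gamma_{pq}(u_p,u_q)$ holds for each edge $pq$ with $p<q$.
\end{enumerate}
The sentence $\App(\pi)$ states that $\pi$ has an occurrence. The logic $\PL$
consists of the Boolean combinations of such sentences and $\Ct$ sentences.
\end{definition}

\begin{example}
In $\PL$ one can say that no four nodes of degree at most three induce a
cycle. This separates a symmetric cycle of length eight from two of length
four, which agree on all of $\Ct$. The shape of a pattern cannot be a path on
three nodes. Forbidding that shape in a $2$-regular graph would force every
component to be a triangle, and Theorem~\ref{th:unfold} shows that no
decidable assertion logic can do so.
\end{example}

\begin{proposition}\label{prop:subst}
$\PL$ is an assertion logic contained in first-order logic. It is effectively
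closed under the simultaneous replacement of concept and role names by $\Ct$
formulas. In particular, it is closed under the substitutions of all the
elementary actions of~\cite{BES18}.
\end{proposition}

\begin{proof}
Replacement and renaming are carried out inside $\lambda$, $\gamma_p$,
$\gamma_{pq}$ and the $\Ct$ sentences; shapes do not change. To relativise to
$A$, relativise all these formulas, and conjoin $A(x)$ to each $\gamma_p$ and
$A(x)\wedge A(y)$ to $\lambda$. In~\cite[Sect.~5.1]{BES18}, each action
operates on a fixed set of nodes, with $\mathit{Active}$ recording creation
and deletion. Its substitution replaces atoms by quantifier-free formulas
that mention the parameters of the action. These are $\Ct$ formulas when the
parameters are nominals.\qed
\end{proof}

A left-hand side in the sense of~\cite{BES18} is a graph of any shape whose
nodes carry formulas and whose edges carry role names. A match is a
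homomorphism, not necessarily injective, that satisfies the node formulas.
The sentence $\App(\rho)$ states that the left-hand side of $\rho$ has a
match.

\begin{proposition}\label{prop:app}
Let the node formulas of a rule $\rho$ be in $\Ct$. Given $O$ and $d$, one can
compute a sentence of $\PL$ equivalent to $\App(\rho)$ on $(O,d)$-bounded
graphs.
\end{proposition}

\begin{proof}
Distinguish cases according to which nodes of the left-hand side go to which
named nodes. The conditions on these nodes and on their edges become $\Ct$
sentences and node formulas. What remains is a left-hand side $L$ to be
matched among the unnamed nodes.

Take the disjunction, over all surjective homomorphisms from $L$ to a graph
$M$, of the following statement, where each node of $M$ carries the formulas
of its preimages and the condition of being unnamed. For a component of $M$
that is a tree, state in $\Ct$ that it has a match, alternating the two
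variables along the branches. For any other component, describe its hanging
trees in the same way by formulas on the nodes of its core. Then use the
pattern whose shape is that core, with bound $d$, and with $\lambda$ defining
adjacency between unnamed nodes.

A match of $L$ satisfies the disjunct in which $M$ is the subgraph induced by
its image. Conversely, a true disjunct gives a match of $M$, hence of
$L$.\qed
\end{proof}

\begin{theorem}[Decidability]\label{th:dec}
$\PL$ is decidable. No bound on the degree of the graphs is assumed.
\end{theorem}

\begin{proof}
The empty graph is tested directly. A positive literal $\App(\pi)$ can be
replaced by a $\Ct$ sentence with fresh nominals for an occurrence. So it
suffices to treat $\psi\wedge\bigwedge_j\neg\App(\pi_j)$ with $\psi\in\Ct$.
Let $\sim_j$ and $d_j$ belong to $\pi_j$, and let $g$ bound the number of
nodes of the shapes.

\step{Step 1: normal form.}
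Add fresh symbols, defined in $\psi$, for the formulas $\gamma$ of the
patterns, the relations $\sim_j$, and the properties of having at most $d_j$
neighbours for $\sim_j$. Whether a tuple is an occurrence now depends only on
the substructure it induces. Define also a symmetric role $\Lambda$: it holds
of $u,v$ if, for some $j$, we have $u\sim_j v$ and both nodes have at most
$d_j$ neighbours for $\sim_j$. Its degree is at most $D=\sum_j d_j$, and
occurrences send the edges of a shape to $\Lambda$-edges.

By naming quantified subformulas, we may assume that $\psi$ is a conjunction
of a sentence $\forall x\,\alpha(x)$ and sentences
$\forall x\,(A_i(x)\leftrightarrow\exists^{\geq n_i}y\,\beta_i(x,y))$, with
$\alpha$ and the $\beta_i$ quantifier-free. Put $w=\sum_i n_i$ and
$k=D+D^2+2wD$. Take a fresh role $W$ and $2k+1$ fresh concept names, called
colours. Let $\psi^+\in\Ct$ be $\psi$ together with the following conditions.
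\begin{enumerate}
\item[(a)] If $A_i(x)$, then at least $n_i$ nodes $y$ satisfy
$\beta_i(x,y)\wedge W(x,y)$. If $\neg A_i(x)$, then every $y$ with
$\beta_i(x,y)$ satisfies $W(x,y)$.
\item[(b)] Each node has exactly one colour. If $x$ has a $\Lambda$-neighbour
of colour $c$, then $x$ does not have colour $c$, and exactly one node $y$ of
colour $c$ satisfies $\Lambda(x,y)\vee W(x,y)\vee W(y,x)$.
\end{enumerate}
Every model of $\psi$ expands to a model of $\psi^+$. Indeed, (a) can be met
with $W$ of out-degree at most $w$. Condition (b) then holds if distinct nodes
related by one of $\Lambda$, $\Lambda\Lambda$, $\Lambda W$, $W\Lambda$ get
distinct colours. The union of these relations has out-degree at most $k$.
Every subgraph of it therefore has a node of degree at most $2k$, so $2k+1$
colours suffice.

\step{Step 2: switching.}
In a model of $\psi^+$, orient each $\Lambda$-edge by increasing colour. Its
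\emph{class} is the atomic type of the resulting pair. By (b), the edges of a
class have pairwise disjoint ends. Call a pair of distinct nodes
\emph{silent} if neither $\Lambda$ nor $W$ relates them in either direction.

Let $(u,v)$ and $(u',v')$ be distinct edges of one class. By (b), the pairs
$(u,v')$ and $(u',v)$ are silent. To \emph{switch} the two edges, exchange the
atomic types of $(u,v)$ and $(u,v')$, and those of $(u',v')$ and $(u',v)$.
Each node keeps its own atomic type and the multiset of types of its
non-silent pairs, and no new type of pairs appears. Hence (a) and (b) still
hold. By (a), a node outside $A_i$ satisfies $\beta_i$ on no silent pair, so
its number of $\beta_i$-successors is unchanged. The result is thus again a
model of $\psi^+$.

\step{Step 3: kernels.}
Call a set $P$ of nodes a \emph{kernel} if each class either has all its edges
inside $P$ or has more than $(|P|+2)(D+1)^g$ edges. Start from $P=\emptyset$
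and, while some class violates the condition, add the ends of its edges to
$P$. Each class is treated at most once. So every model has a kernel of size
at most some computable $p_{\max}$.

We claim that the given sentence is satisfiable if and only if $\psi^+$ has a
model with a kernel of size at most $p_{\max}$ containing no occurrence of any
$\pi_j$. For each size, the latter condition is the satisfiability of a $\Ct$
sentence with nominals for the kernel. So the theorem follows from the claim
and (F1). One direction of the claim has just been shown.

\step{Step 4: removing occurrences outside the kernel.}
Let $P$ be a kernel that contains no occurrence. An \emph{ear} is a
$\Lambda$-cycle, or a $\Lambda$-path with both ends in $P$, that has length at
most $g$ and contains an edge not inside $P$. Among the models of $\psi^+$
with kernel $P$ and the same substructure on $P$, choose one for which the
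numbers of ears of lengths $1,\dots,g$ form a lexicographically least
sequence.

Suppose that there is an ear. Take a shortest one, of length $\ell$, and on it
an edge $e=(u,v)$ not inside $P$. At most $(|P|+2)(D+1)^g$ nodes are within
$\Lambda$-distance $g$ of $P\cup\{u,v\}$. So the class of $e$ has an edge
$(u',v')$ with both ends farther away. Switch the two edges. The set $P$
remains a kernel with the same substructure, and the chosen ear disappears.

A new ear contains a new edge, say $(u,v')$; the other case is symmetric.
Follow the ear from $v'$ away from $u$, up to its end or to the next new edge.
This uses fewer than $g$ old edges and reaches $P\cup\{u,v,u'\}$, hence it
reaches $u'$. The ear therefore contains a segment $u,v',\dots,u',v$.
Replacing the segment by $e$ gives a strictly shorter ear of the old model.
So all new ears are longer than $\ell$, which contradicts the choice of the
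model.

There are thus no ears. In a shape, every node lies on a cycle or on a path
joining two cycles. An occurrence must send the cycles into $P$, and then
also the joining paths. So every occurrence lies in $P$, and there is
none.\qed
\end{proof}

\section{Decidable Assertion Logics}\label{sec:logics}

We now show that nothing first-order can be added to $\PL$ when the degree is
bounded. In Sections~\ref{ssec:unfold} and~\ref{ssec:fo} we fix a decidable
assertion logic $\LL$, an alphabet $\sigma$, a degree bound $d$ and a radius
$r\geq1$. Unless stated otherwise, $\sigma$-graphs have degree at most $d$,
and projective classes are classes of such graphs that are projective in
$\LL$.

\subsection{Unfoldings}\label{ssec:unfold}

A \emph{ball} is a rooted graph of the form $N_r(x)$, up to isomorphism. There
are finitely many balls. A node of a ball is \emph{inner} if its distance from
the root is less than $r$. Let $\#_bX$ be the number of nodes $x$ of $X$ with
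$N_r(x)\cong b$. With fresh nominals, $\DL$ can describe the balls of any
fixed number of nodes. Hence the class of graphs with $\#_b\geq k$ is
projective.

\begin{definition}[Local map, unfolding]
A \emph{local map} $f$ from a ball $b$ to a graph preserves node labels, sends
edges to edges with the same label, and sends the neighbours of each inner
node $u$ bijectively to the neighbours of $f(u)$. It is \emph{faithful} if it
maps the core of $b$ isomorphically onto an induced subgraph. A ball $b$ is an
\emph{unfolding} of a ball $b'$, written $b\preceq b'$, if there is a faithful
local map $b\to b'$ that preserves the root.
\end{definition}

Informally, an unfolding keeps an induced part of a ball and unravels the rest
into trees. For example, the tree of non-backtracking walks of length at most
$r$ from $x$ is an unfolding of $N_r(x)$.

A local map that sends the root to $x$ maps onto the nodes of $N_r(x)$, since
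paths of length at most $r$ from $x$ can be lifted step by step. Let $\mu(b)$
be the pair formed by minus the number of nodes of $b$ and the number of its
edges, ordered lexicographically. It follows that a root-preserving local map
$b\to b'$ gives
\begin{equation}\label{eq:mu}
\mu(b)\leq\mu(b'),\quad\text{with equality only if the map is an isomorphism.}
\end{equation}
Root-preserving faithful maps send inner nodes to inner nodes and cores into
cores, so they compose. Hence $\preceq$ is a partial order.

A \emph{covering} is a map between graphs that sends the neighbours of every
node bijectively to the neighbours of its image. A \emph{section} of a
covering $p$ over an induced subgraph $B$ is a map $s$ defined on $B$ that
preserves adjacency and satisfies $p\circ s=\mathrm{id}$. If $B$ is connected,
a section is determined by any one of its values.

\begin{theorem}[Unfolding]\label{th:unfold}
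Let $\Psi$ be a class of graphs of degree at most $d$ that is projective in a
decidable assertion logic. If $b\preceq b'$ and $\#_{b'}$ is unbounded on
$\Psi$, then $\#_b$ is unbounded on $\Psi$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of balls whose number is unbounded on $\Psi$. Let $c$
bound the number of nodes with a ball outside $\Omega$ in any member of
$\Psi$. Suppose that $b\notin\Omega$. Choose $b'\in\Omega$ with $b\preceq b'$
and $\mu(b')$ minimal, and let $f\colon b\to b'$ witness $b\preceq b'$. We
show that $\Psi$ forces certain cycles to close, and use them to decide the
problem in (F2).

\step{Step 1: a node on a cycle that $b$ does not close.}
Let $B$ be the core of $b'$, and let $Q\subseteq B$ be the image of the core of
$b$. We claim that $Q\neq B$.

The map $f$ is injective on the neighbours of every node. For inner nodes this
is part of the definition. Any other node lies on a cycle with any two of its
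neighbours, because their shortest paths to the root avoid it. These
neighbours are then in the core, where $f$ is injective.

If $Q=B=\emptyset$, then $f$ is a locally injective map between trees, so it
is injective. If $Q=B\neq\emptyset$, then $f$ is an isomorphism between the
cores. By local injectivity it maps the tree hanging from a core node $u$
injectively into the tree hanging from $f(u)$. In both cases $f$ is bijective
on nodes and the balls have equally many edges. So $b\cong b'$, which
contradicts $b\notin\Omega$.

Since $Q$ is connected or empty, we can extend a spanning tree of $Q$ to one
of $B$ and choose a leaf $z\notin Q$. Then $B-z$ is connected and contains
$Q$, and $z$ has at least two neighbours in $B$. Put $m=|B|\geq3$.

\step{Step 2: almost all sections extend to $z$.}
A \emph{marked graph} is a graph $X\in\Psi$ together with a label-preserving
covering $p\colon X[V]\to b'$, for some set $V$ that contains all neighbours
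of every node lying over an inner node of $b'$. Marked graphs form a
projective class, with one concept name for each fibre of $p$. We claim:
\begin{quote}
in a marked graph, all but at most $c$ sections over $B-z$ extend to sections
over $B$.
\end{quote}
Fix a node $u_0$ of $b$ with $f(u_0)\in B-z$, in the core of $b$ if that core
is not empty. Let $s$ be a section over $B-z$. Define $\tilde f=s\circ f$ on
$u_0$ and on the core of $b$. Extend $\tilde f$ along the remaining trees by
lifting edges, so that $p\circ\tilde f=f$. Then $\tilde f\colon b\to X$ is a
local map. It is faithful because $f$ is faithful and $p$ preserves
adjacency. So $b\preceq N_r(x)$, where $x$ is the image of the root.

The node $x$ lies over the root of $b'$. Hence $N_r(x)\subseteq V$, and $p$
restricts to a local map $N_r(x)\to b'$. If $N_r(x)\in\Omega$, this
restriction is an isomorphism, by~\eqref{eq:mu} and the choice of $b'$. Its
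inverse is a section that agrees with $s$ at $f(u_0)$, and so extends $s$.
Finally, $x$ determines $\tilde f$ and hence $s$, and at most $c$ nodes have a
ball outside $\Omega$. This proves the claim.

\step{Step 3: the reduction.}
Let $\Gamma_n$ be the graph on $\ZZ_{4n}^2\times\{1,\dots,m-1\}$ in which
distinct nodes $(a,i)$ and $(a',i')$ are adjacent when $a-a'\in\{-1,0,1\}^2$.
Let $I$ be the set of bijections from $B$ to cliques of $\Gamma_1$, and let
$e_1,e_2$ be the unit vectors. Given a set of Wang tiles, consider a sentence
of $\LL$ stating the following.
\begin{enumerate}
\item There are a graph $Y$, given by a concept name and a symmetric
irreflexive role, and a covering $q\colon Y\to\Gamma_1$, given by its fibres.
\item $Y$ is partitioned into $c|I|+1$ \emph{layers} with no edges between
them. Each layer contains a clique, given by nominals, that $q$ maps onto
$\{0\}\times\{1,\dots,m-1\}$.
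\item For each $\beta\in I$ there is a marked graph $(X_\beta,p_\beta)$ over a
private alphabet, with $p_\beta^{-1}(u)=q^{-1}(\beta(u))$ for all $u\in B$.
For each edge $uv$ of $B$, the graphs $X_\beta$ and $Y$ have the same edges
between the fibres of $u$ and $v$.
\item Each node over some $(a,1)$ carries one tile. Adjacent nodes over
$(a,1)$ and $(a+e_1,1)$ match horizontally. Adjacent nodes over $(a,1)$ and
$(a+e_2,1)$ match vertically.
\end{enumerate}
Conditions 1--3 form a fixed sentence of $\LL$, and condition 4 is a sentence
of $\DL$ computable from the tiles.

Suppose that the tiles tile $\ZZ_n^2$, and hence $\ZZ_{4n}^2$. Take a tiled
copy of $\Gamma_n$ as each layer, and let $q$ be reduction modulo $4$. A
clique of $\Gamma_1$ lies over a $2\times2$ square, so its preimage is a
disjoint union of cliques. For each $\beta$, condition 3 thus asks for a
certain number of disjoint copies of $B$. Since $b'\in\Omega$ and the degree
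is bounded, some member of $\Psi$ has that many nodes with ball $b'$ at
pairwise distance greater than $2r+1$. Mark their balls and identify the cores
with the required copies of $B$. This gives a model.

\step{Step 4: every model yields a tiling.}
By Step 2, at most $c|I|$ sections fail to extend, and each of them lies in one
layer. Work in a layer where none fails. There we have:
\begin{quote}
$(\ast)$ If $K$ is a clique of $m-1$ nodes and $\gamma\in\Gamma_1$ is adjacent
to all of $q(K)$, then all nodes of $K$ have the same neighbour over $\gamma$.
\end{quote}
Indeed, $q$ is injective on $K$. Given two nodes of $K$, choose $\beta$ with
$\beta(z)=\gamma$ and $\beta(B-z)=q(K)$ that sends two neighbours of $z$ to
their images. Then $K$ defines a section of $p_\beta$ over $B-z$, and its
extension to $z$ is a common neighbour of the two nodes.

Denote the node in $(\ast)$ by $K\gamma$. If $\gamma$ and $\gamma'$ are
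adjacent to each other and to all of $q(K)$, then $K\gamma$ and $K\gamma'$ are
adjacent. To see this, replace one node of $K$ by $K\gamma$ and apply $(\ast)$
to the new clique and $\gamma'$. The new clique still contains a node of $K$,
because $m-1\geq2$.

A \emph{cell} over $a$ is a clique that $q$ maps onto
$\{a\}\times\{1,\dots,m-1\}$. For such a cell $K$ and
$\delta\in\{e_1,e_2,e_1+e_2\}$, the nodes $K(a+\delta,i)$ form a cell
$K+\delta$, by the preceding paragraph. For the same reason, every node of
$K+(e_1+e_2)$ is adjacent to every node of $K+e_1$ and of $K+e_2$. Thus
\[
(K+e_1)+e_2=K+(e_1+e_2)=(K+e_2)+e_1 .
\]
The maps $K\mapsto K+e_1$ and $K\mapsto K+e_2$ are injective, since $q$ is a
covering. So they are commuting permutations of the finite set of cells, which
is not empty by condition 2. If $n$ is a common multiple of their orders,
condition 4 gives a tiling of $\ZZ_n^2$. This contradicts the decidability of
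$\LL$.\qed
\end{proof}

\subsection{First-order sentences}\label{ssec:fo}

Theorem~\ref{th:unfold} restricts the balls that a sentence can exclude. A
first-order sentence may, however, exclude a ball only under conditions on the
other balls. We need to isolate these conditions, and to relate unfoldings to
patterns. We begin with the latter.

The \emph{$0$-view} of a node is its label. Its \emph{$(k+1)$-view} is its
$k$-view together with the multiset of pairs (edge label, $k$-view) of its
neighbours. The $k$-view of $x$ is determined by $N_k(x)$. For degree at most
$d$ there are finitely many $k$-views, each defined by a concept of $\DL$.

\begin{lemma}\label{lem:ext}
Let $S$ be a non-empty connected set of nodes of a ball $b$ that contains its
core. Let $f\colon b[S]\to X$ be injective and preserve node labels and
labelled edges. The number of local maps $b\to X$ extending $f$ depends only
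on $b$, on $S$, and on the $2r$-views of the nodes $f(u)$ for $u\in S$.
\end{lemma}

\begin{proof}
The nodes outside $S$ form trees hanging from $S$. Every node is within
distance $2r$ of $S$, and every inner node within distance $2r-1$. Extend $f$
level by level. At a node $u$ of level $j<2r$ we must send the children of $u$
to neighbours of $f(u)$ with the right labels. If $u$ is inner, they must go
bijectively to the neighbours of $f(u)$ that are not the images of its parent
or of its neighbours in $S$. Classify the neighbours of $f(u)$ by edge label
and $(2r-j-1)$-view. The number of possible targets in each class is
determined by the $(2r-j)$-view of $f(u)$ and the views of the images already
chosen. At level $2r$ there is nothing left to choose or check. The statement
follows by downward induction on $j$.\qed
\end{proof}

Let $e_b(X)$ be the number of faithful local maps from $b$ to $X$. Sorting
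these maps by the image of the root gives
\begin{equation}\label{eq:tri}
e_b(X)=\sum_{b'\succeq b}a_{b,b'}\,\#_{b'}X,
\end{equation}
with integers $a_{b,b'}\geq1$ that do not depend on $X$.

\begin{lemma}\label{lem:emb}
For all $b$ and $k$, the condition $e_b(X)\geq k$ is definable in $\PL$ on
graphs of degree at most $d$.
\end{lemma}

\begin{proof}
Let $S$ be the core of $b$, or its root if $b$ is a tree. By
Lemma~\ref{lem:ext}, $e_b(X)$ is a fixed linear combination, with coefficients
in $\NN$, of the numbers of induced embeddings of $b[S]$ with prescribed
$2r$-views. So it suffices to express that there are at least $j\geq1$ such
embeddings. If $S$ is a single node, this is a sentence of $\DL$. Otherwise,
the images of $j$ embeddings together induce a subgraph with at most $j|S|$
nodes in which all degrees are at least two. The condition is therefore a
finite disjunction of sentences $\App(\pi)$, where $\lambda$ is adjacency and
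the other formulas specify views and edge labels.\qed
\end{proof}

Fix a non-principal ultrafilter on $\NN$; \emph{almost all} refers to it. A
\emph{family} is a sequence $G=(G_n)$ of graphs. We write $\#_bG$ and $e_b(G)$
for the limits in $\NN\cup\{\infty\}$ along the ultrafilter. Let $F(G)$ be the
set of balls with $\#_bG=\infty$, and let $\Fd(G)$ be the set of their
unfoldings.

\begin{definition}[Certified ball, close families]
A ball $b\notin F(G)$ is \emph{certified} for $G$ if some projective class
contains almost all $G_n$ and has only members $X$ with $\#_bX\leq\#_bG$. The
set of certified balls is $T(G)$. Two families $G$ and $G'$ are \emph{close}
if, for some $k$ and almost all $n$, the graphs $G_n$ and $G'_n$ become equal
after at most $k$ nodes are deleted from each.
\end{definition}

By Theorem~\ref{th:unfold},
\begin{equation}\label{eq:disj}
T(G)\cap\Fd(G)=\emptyset .
\end{equation}

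\begin{lemma}\label{lem:close}
If $G$ and $G'$ are close, then $F(G)=F(G')$ and $T(G)=T(G')$.
\end{lemma}

\begin{proof}
Suppose that $X$ and $X'$ agree after at most $k$ nodes are deleted from each.
The nodes within distance $r$ of a deleted node, in either graph, form a set of
bounded size that is definable in $\DL$. All other nodes have the same ball in
both graphs. So $\#_bX'-\#_bX$ is bounded, and $F(G)=F(G')$. Moreover, by
naming the nodes of that set and of their balls, $\DL$ can state that $X$ and
$X'$ are related in this way and that $\#_bX'-\#_bX$ has a given value.

Let $\Psi$ certify $b$ for $G$. The graphs $X'$ that are related to some
$X\in\Psi$ with difference $\#_bG'-\#_bG$ form a projective class, which
certifies $b$ for $G'$. The converse is symmetric.\qed
\end{proof}

The next lemma removes the rare parts of a family, such as the corners of a
sequence of grids, and repairs the holes with tree-like material.

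\begin{lemma}\label{lem:repair}
Every family $G$ is close to a family $G^\circ$ whose members have all their
balls in $\Fd(G)$.
\end{lemma}

\begin{proof}
Call a node $x$ of $G_n$ \emph{common} if the number of nodes with the
isomorphism type of $N_{2r}(x)$ has limit $\infty$ in $G$. For some $k$, almost
all $G_n$ have at most $k$ other nodes. Let $V$ be the set of $2r$-views of
common nodes, and let $\mathbf{x}_n\in\NN^V$ count the common nodes of $G_n$
by view. Every coordinate has limit $\infty$. If $V=\emptyset$, take empty
graphs for $G^\circ$.

Regard a $2r$-view as a labelled node with \emph{half-edges}. A half-edge has
a type $(\alpha,\ell,\alpha')$, consisting of the $(2r-1)$-view of the node,
the edge label, and the $(2r-1)$-view of the neighbour. The opposite type is
$(\alpha',\ell^-,\alpha)$, where $\ell^-$ is the reversed label. For
$\mathbf{x}\in\ZZ^V$, let $\partial\mathbf{x}$ record the difference between
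the numbers of half-edges for each pair of distinct opposite types, and the
parity of the number for each self-opposite type. The map $\partial$ is
additive. A set of half-edges can be paired into opposites exactly when these
differences and parities vanish.

Only half-edges from common nodes to other nodes contribute to
$\partial\mathbf{x}_n$. So $\partial\mathbf{x}_n$ has one value for almost all
$n$. Choose two indices $n_0,n_1$ with this value such that
$\mathbf{h}=\mathbf{x}_{n_1}-\mathbf{x}_{n_0}$ is positive in every
coordinate. Choose $N$ with $\mathbf{y}=N\mathbf{h}-\mathbf{x}_{n_0}\geq0$.
Then $\partial\mathbf{h}=0$, and
$\partial\mathbf{y}=-\partial\mathbf{x}_n$ for almost all $n$.

Let $g\geq3$ bound the number of nodes of a ball. Pairing the half-edges of
$\mathbf{h}$ gives a finite multigraph. It has a finite covering $E$ with no
cycle of length at most $g$, and in particular no loops or parallel edges;
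this is the residual finiteness of free groups. Each node of $E$ has a
prescribed view. Every type of half-edge that occurs in $V$ occurs in $E$.

To build $G^\circ_n$, keep the subgraph of $G_n$ induced by the common nodes,
with the half-edges that led to the other nodes. Add new nodes with the views
counted by $\mathbf{y}$, and pair all free half-edges. For each resulting pair
$(u,v)$, take a fresh copy of $E$ and in it an edge $(u',v')$ of the same
type. Replace $(u,v)$ and $(u',v')$ by edges $(u,v')$ and $(u',v)$ of that
type. The result is a graph of degree at most $d$, and boundedly many nodes
were deleted and added. By induction on $j\leq2r$, every node has the $j$-view
prescribed for it. This defines $G^\circ_n$ for almost all $n$, and we may
assume that for these $n$ all coordinates of $\mathbf{x}_n$ are positive. For
the remaining $n$ take the empty graph.

In $G^\circ_n$, every cycle of length at most $g$ consists of common nodes, and
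so does every path of length at most $g$ between common nodes. Otherwise it
would visit a copy of $E$. But a copy has no short cycle, and it is attached
by only two edges, whose ends are at distance at least $g$ inside it.

Let $b$ be the ball of a node of $G^\circ_n$, and let $S$ be its set of common
nodes. By the last paragraph, $S$ contains the core of $b$ and is connected or
empty. If $S\neq\emptyset$, let $f\colon b[S]\to G_n$ be the inclusion, which
is an induced embedding. If $S=\emptyset$, then $b$ is a tree; replace $S$ by
the root, and let $f$ send it to a common node of $G_n$ with the same
$2r$-view. The inclusion of $b$ in $G^\circ_n$ is a local map with the same
views on $S$. By Lemma~\ref{lem:ext}, $f$ extends to a faithful local map
$b\to G_n$. The image $x$ of the root is within distance $r$ of a common node,
so $N_r(x)$ lies inside the $2r$-neighbourhood of that node. As the degree is
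bounded, $N_r(x)\in F(G)$. Hence $b\in\Fd(G)$.\qed
\end{proof}

Let $\YY(G)$ be the set of families $Y$ such that $F(G)\subseteq F(Y)$,
$T(G)\subseteq T(Y)$, and $\#_bY=\#_bG$ for all $b\in T(G)$. It contains $G$.
For a single graph $Z$, write $G^\circ\sqcup Z$ for the family of disjoint
unions $G^\circ_n\sqcup Z$, which is close to $G$. Lemmas~\ref{lem:close}
and~\ref{lem:repair} and~\eqref{eq:disj} give $T(G^\circ\sqcup Z)=T(G)$ and
\begin{equation}\label{eq:union}
G^\circ\sqcup Z\in\YY(G)\quad\text{whenever }\#_bZ=\#_bG\text{ for all }b\in T(G).
\end{equation}

Given $t\geq1$, the \emph{profile} of a graph or family $X$ is the map
$b\mapsto\min(t,\#_bX)$. Profiles are ordered pointwise. A family has the
profile of almost all its members. We say that it lies in a class if almost
all its members do.

\begin{lemma}\label{lem:const}
Let $\KK$ and its complement, among the graphs of degree at most $d$, both be
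projective, and let membership in $\KK$ depend only on the profile. Then, for
every $G$, either all families in $\YY(G)$ lie in $\KK$ or none does.
\end{lemma}

\begin{proof}
Let $\KK'$ be $\KK$ or its complement, and suppose that some family in
$\YY(G)$ lies in $\KK'$. Let $v$ be maximal among the profiles of these
families. We show that $v(b)=t$ for every $b\notin T(G)$. Since the values of
$v$ on $T(G)$ are fixed by $G$, this determines $v$. One profile cannot belong
to both $\KK$ and its complement, so the lemma follows.

We first claim that if $Y\in\YY(G)$ has profile $v$, then every $b$ with
$v(b)<t$ is in $T(Y)$. For each $b\in T(G)$, fix a class that certifies $b$
for $Y$. Let $\Psi_N$ be the intersection of $\KK'$, of these classes, and of
the conditions
\[
\#_b\geq\#_bG\ \ (b\in T(G)),\qquad
\#_b\geq N\ \ (b\in F(G)),\qquad
\#_b\geq v(b)\ \ (\text{all }b).
\]
It is projective and contains almost all $Y_n$. Suppose that every $\Psi_N$ had
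a member $X_N$ whose profile is not $v$. Then $(X_N)$ would be a family in
$\YY(G)$ that lies in $\KK'$ and has a profile strictly above $v$. So all
members of some $\Psi_N$ have profile $v$. This class certifies every $b$ with
$v(b)<t$, as claimed.

Now take $Y\in\YY(G)$ of profile $v$. By the claim and~\eqref{eq:disj}, $v$
equals $t$ on $\Fd(Y)$, hence on $\Fd(G)$. Choose a member $Z=Y_n$ of profile
$v$ with $\#_bZ=\#_bG$ for all $b\in T(G)$. The family $G^\circ\sqcup Z$ has
profile $v$, because $G^\circ$ contributes only balls from $\Fd(G)$. It is in
$\YY(G)$ by~\eqref{eq:union}. Applying the claim to this family, every $b$
with $v(b)<t$ is in $T(G^\circ\sqcup Z)=T(G)$.\qed
\end{proof}

\begin{theorem}[Greatest decidable logic]\label{th:greatest}
Let $\LL$ be a decidable assertion logic and let $\varphi\in\LL$ be
first-order definable. For all $O$ and $d$, there is a sentence of $\PL$ that
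is equivalent to $\varphi$ on $(O,d)$-bounded graphs.
\end{theorem}

\begin{proof}
We first prove the following statement about graphs of degree at most $d$: if
a class $\KK$ is first-order definable, and $\KK$ and its complement are
projective, then $\KK$ is definable in $\PL$. Choose $r$ and $t$ by (F3), so
that Lemma~\ref{lem:const} applies.

Suppose that $\KK$ is not definable in $\PL$, and enumerate the sentences of
$\PL$ over $\sigma$. Since $\PL$ is closed under Boolean connectives, for each
$n$ there are $G_n\in\KK$ and $H_n\notin\KK$ that agree on the first $n$
sentences. By Lemma~\ref{lem:emb}, $e_b(G)=e_b(H)$ for all $b$.
By~\eqref{eq:tri}, this value is infinite exactly for $b\in\Fd(G)$. So $\Fd(G)$
and $\Fd(H)$ are the same set $\Delta$. The complement of $\Delta$ is upward
closed, and downward induction along $\preceq$ in~\eqref{eq:tri} gives
$\#_bG=\#_bH$ for all $b\notin\Delta$.

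Call a graph \emph{plain} if all its balls are in $\Delta$. Disjoint unions of
plain graphs are plain. So there is a plain graph $J$ in which every ball of
every plain graph occurs at least $t$ times. Choose $n$ with $\#_bH_n=\#_bH$
for all $b\notin\Delta$, and put $Z=H_n\sqcup J$. By~\eqref{eq:disj}
and~\eqref{eq:union},
\[
G^\circ\sqcup Z\in\YY(G)\qquad\text{and}\qquad H^\circ\sqcup Z\in\YY(H).
\]
By Lemma~\ref{lem:const}, the first family lies in $\KK$ and the second does
not. But both have the profile of $Z$, since the members of $G^\circ$ and
$H^\circ$ are plain. This contradiction proves the statement.

It remains to treat named nodes. Add concept names $A_{o,R}$ and $A_{o,R^-}$
for $o\in O$ and each role $R$. Let $Y$ be a graph over the larger alphabet in
which the members of $O$ are nominals. Obtain $Y^\sharp$ by adding $R(x,o)$
whenever $A_{o,R}(x)$, adding $R(o,x)$ whenever $A_{o,R^-}(x)$, and forgetting
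the new names. Let $\KK$ consist of those $Y$ of degree at most $d$ for which
$Y^\sharp$ is defined and satisfies $\varphi$. This class is first-order
definable. It is projective, and so is its complement, because $\DL$ expresses
the relation between $Y$ and $Y^\sharp$. Hence some $\chi\in\PL$ defines $\KK$
among the graphs of degree at most $d$.

For an $(O,d)$-bounded graph $X$, obtain $X^\flat$ by deleting all role pairs
that involve a named node and recording them in the new concept names. Then
$X^\flat$ has degree at most $d$ and $(X^\flat)^\sharp=X$. So
$X\models\varphi$ if and only if $X^\flat\models\chi$. The relations of
$X^\flat$ are $\Ct$-definable in $X$, and Proposition~\ref{prop:subst} gives
the required sentence.\qed
\end{proof}

The proof shows that an equivalent sentence exists. It does not give an
algorithm for finding it.

\subsection{Graphs of unbounded degree}\label{ssec:unbounded}

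For the formulas that decorate nodes, we obtain a maximality result on all
graphs. Call a first-order formula $\varphi(x)$ \emph{local} if, for some
$r\geq1$, its truth at a node $x$ depends only on $N_r(x)$.

\begin{theorem}\label{th:local}
Let $\varphi(x)$ be a local first-order formula and $A$ a fresh concept name.
If a decidable assertion logic expresses
$\forall x\,(A(x)\leftrightarrow\varphi(x))$, then $\varphi$ is equivalent, on
all graphs, to a concept of $\DL$ without the universal role.
\end{theorem}

\begin{proof}
Let $x$ be a node of a graph $X$ of maximal degree $d$, and interpret $A$ by
$\varphi$. The models of the given sentence that have degree at most $d$ form a
projective class. By locality it contains all disjoint unions of copies of
$X$. By Theorem~\ref{th:unfold}, the tree $b$ of non-backtracking walks of
length at most $r$ from $x$ is a ball in one of these models. Its root has the
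same label as $x$. So $\varphi$ holds at $x$ if and only if it holds at the
root of $b$.

Let $k$ be the quantifier rank of $\varphi$. By the usual composition of
Ehrenfeucht--Fra\"{\i}ss\'e games, the rank-$k$ type of a rooted tree is
determined by its root label and the number, up to $k$, of its immediate
subtrees with each edge label and rank-$k$ type. Define \emph{truncated views}
like views, but with multiplicities counted only up to $k+1$. For an edge
$(u,v)$, consider the tree of non-backtracking walks of length at most $j$ from
$v$ that do not start towards $u$. By induction on $j$, its rank-$k$ type is
determined by the edge label and the truncated $j$-views of $u$ and $v$: one
removes the entry of $u$ from the multiset of $v$, and the remaining
multiplicities are still known up to $k$. So the rank-$k$ type of $b$ is
determined by the truncated $r$-view of $x$. There are finitely many truncated
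$r$-views, independently of $d$, and each is a concept without $U$.\qed
\end{proof}

For sentences, on the other hand, Theorem~\ref{th:greatest} fails without the
degree bound, whatever decidable assertion logic is put in the place of $\PL$.

\begin{theorem}\label{th:nogreatest}
There is a decidable assertion logic $\mathcal{T}$, contained in first-order
logic, such that no decidable assertion logic expresses, on all graphs, every
sentence of $\mathcal{T}$ and every sentence of $\Ct$.
\end{theorem}

\begin{proof}
Let $\theta$ state that the roles $R$ and $S$ are partial injections and that
there are no $x,y,z$ with $R(x,y)$, $S(y,z)$ and $T(x,z)$. Let $\mathcal{T}$
consist of the Boolean combinations of sentences of $\DL$ and of renamed
copies of $\theta$, relativised to conjunctions of concept names. It is an
assertion logic.

To decide $\mathcal{T}$, eliminate negated copies of $\theta$ by fresh
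nominals. There remains a conjunction of some $\delta\in\DL$ with copies of
$\theta$. In a model, let each node select witnessing edges for every counting
subconcept of $\delta$ that it satisfies, other than those over $U$. A node
selects at most $w$ edges, with $w$ computable from $\delta$. Delete all edges
that nobody selects. By induction, every subconcept keeps its extension, and
the copies of $\theta$ remain true.

Consider one copy, and work inside the set to which it is relativised. Let $f$
be the partial injection obtained by following $R$ and then $S$. For each pair
$T(x,z)$ with $f(x)$ defined, join the distinct nodes $f(x)$ and $z$. Orient
this link away from $f(x)$ if $z=x$ or $x$ selected the edge, and away from
$z$ otherwise. Out-degrees are at most $2w+1$, so $4w+3$ colours suffice to
give linked nodes different colours. We may therefore replace the copy by the
following sentence of $\DL$, which implies it: $R$ and $S$ are partial
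injections, each node has one of $4w+3$ fresh colours, and no node $x$ has a
$T$-successor with the colour of $f(x)$. This preserves satisfiability, so
$\mathcal{T}$ is decidable by (F1).

In $\Ct$ we can state that $R=S$ is a permutation without fixed points and
that $T(x,z)\leftrightarrow\neg R(z,x)$ for all $x,z$. Together with $\theta$,
this says that $R$ is a disjoint union of directed triangles. A logic that
expresses both sentences makes the class of these unions projective. For
$r=1$, the path on three nodes is an unfolding of the triangle and is never a
ball in this class. By Theorem~\ref{th:unfold}, the logic is
undecidable.\qed
\end{proof}

\section{Verification}\label{sec:verif}

An annotated specification of~\cite{BES18} is a triple
$SP=\{Pre\}(\mathcal{R},s)\{Post\}$, where $\mathcal{R}$ is a set of rules and
$s$ is a strategy whose iterations carry invariants. We call $Pre$, $Post$ and
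the invariants its \emph{annotations}. The calculus produces the formula
\[
correct(SP)=(Pre\Rightarrow wp(s,Post))\wedge vc(s,Post).
\]
We need only two facts about it. It is built from the annotations and the
sentences $\App(\rho)$ by Boolean connectives and substitutions. It is also a
conjunction of implications, each having $Pre$ or an invariant among its
premises. Validity refers to the finite graphs in which the parameters of the
actions are nominals, and $\mathit{Active}$ is treated as an ordinary concept
name.

\begin{definition}[Bounded specification]
An annotated specification is \emph{$(O,d)$-bounded} if $Pre$ and each
invariant hold only in $(O,d)$-bounded graphs, and the node formulas of its
rules are in $\Ct$.
\end{definition}

The left-hand sides may have any shape, and all elementary actions may be
used.

\begin{corollary}\label{cor:verif}
\begin{enumerate}
\item Given $O$, $d$ and an $(O,d)$-bounded specification $SP$ with
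annotations in $\PL$, the validity of $correct(SP)$ is decidable.
\item Let the annotations of an $(O,d)$-bounded specification be first-order
sentences of a decidable assertion logic. Then they can be replaced by
sentences of $\PL$, equivalent to them on $(O,d)$-bounded graphs, without
changing whether $correct(SP)$ is valid.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $O'$ consist of $O$ and the parameters of all actions. By the form of its
premises, $correct(SP)$ is valid if and only if it holds in all
$(O',d)$-bounded graphs. An action changes only edges incident to its
parameters, so it preserves this class.

For the first statement, replace each $\App(\rho)$ using
Proposition~\ref{prop:app} for $(O',d)$, and remove the substitutions using
Proposition~\ref{prop:subst}. Since $(O',d)$-boundedness is expressible in
$\DL$, Theorem~\ref{th:dec} applies.

For the second statement, apply Theorem~\ref{th:greatest} for $(O,d)$ to $Pre$
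and the invariants, and conjoin $(O,d)$-boundedness. This gives sentences that
are equivalent to them on all graphs. Apply it for $(O',d)$ to $Post$, which
is evaluated only in $(O',d)$-bounded graphs.\qed
\end{proof}

The unfolding theorem also limits what can be proved with decidable logics that
are not first-order. Consider two rules over a single role $R$. The rule
$\rho_1$ is always applicable and creates three new nodes that form a directed
triangle. The rule $\rho_2$ matches a path $i\to j\to k$ and performs
$add_E(k,i,R)$. Call a graph \emph{safe} if every node has at most one
$R$-successor.

The graphs reachable from the empty graph are exactly the disjoint unions of
directed triangles, since $\rho_2$ does not change the relation $R$ on them.
They are safe, and they form an inductive invariant that is first-order
definable.

\begin{corollary}\label{cor:triangle}
Let $\LL$ be any decidable assertion logic. No class of safe graphs that is
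projective in $\LL$ contains the empty graph and is closed under $\rho_1$ and
$\rho_2$.
\end{corollary}

\begin{proof}
The members of degree at most two of such a class would form a projective
class containing all unions of directed triangles. By Theorem~\ref{th:unfold}
with $r=2$, one of them contains a directed path on five nodes. Applying
$\rho_2$ to the first three nodes gives the third node two successors.\qed
\end{proof}

Thus no decidable assertion logic has an inductive invariant proving this
system safe, even with auxiliary concepts, roles and nodes.

\section{Conclusion}\label{sec:concl}

Among the logics that contain $\DL$ and are closed under Boolean connectives,
renaming and relativisation, we have found the exact first-order limit of
decidability on finite graphs whose unnamed nodes have bounded degree. It is
$\Ct$ with leafless decorated patterns. This logic is closed under the
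substitutions for cloning, merging and the other elementary actions, and on
these graphs it expresses the applicability of rules of every shape.

On arbitrary graphs there is no greatest decidable assertion logic. It remains
open whether one exists among the first-order logics that contain all of
$\Ct$. We have also not determined the exact complexity of $\PL$, nor what
happens for base logics weaker than $\DL$, such as those that cannot compare
roles.

\end{document}
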